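# PERMANENT PINWHEELS IN AN AVERAGED BCM CORTEX, WITH DENSITY π IN A WEAK-COUPLING LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The development of an orientation map is analyzed in a sheet of linear neurons that obey the averaged Bienenstock–Cooper–Munro rule with mean-square threshold. The lateral interaction is fixed, analytic, of short range and positive definite. There is no uniform decay, and mean responses start at their equilibrium value.

We first prove that, if the single-cell equilibria are nondegenerate, every cell of an infinite cortex undergoes a uniformly bounded total modification, from any bounded continuous initial state. In the circular environment with one harmonic, every nonzero analytic initial state of modulus at most 1 then converges to a map that is selective and continuous outside a set of zero area. For random states of this kind on a periodic cortex, that set almost surely consists of finitely many pinwheels.

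We next take unbiased random initial states of size $\delta$ with a finite range of dependence, and isotropic lateral connections of strength $\varepsilon$ that favor one wavelength $\Lambda$. The environment is any circular one with finitely many consecutive harmonics, and pinwheels are counted by winding numbers on a grid. Let $\varepsilon\to0$ with $\varepsilon\log(1/\delta)\to\infty$, and then refine the grid. The number of pinwheels per $\Lambda^2$ tends to $\pi$, uniformly over all times after the map emerges. With one harmonic, the pinwheels of the final map converge in law to the zeros of Berry's random wave.

## I. INTRODUCTION

In the primary visual cortex of carnivores and primates, the preferred orientation of a neuron varies continuously with its position almost everywhere. The conspicuous exceptions are the pinwheels, points around which every orientation occurs once (Bonhoeffer and Grinvald, 1991). If $\Lambda$ is the column spacing, the number of pinwheels per area $\Lambda^2$ is close to $\pi$, even in distantly related species (Kaschube et al., 2010). One would like to deduce this architecture from a law of synaptic modification.

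Bienenstock, Cooper and Munro (1982), hereafter BCM, proposed such a law for the single neuron. Their Appendix D describes a simulation of fifty interacting cells. The network converged, its cells became selective, and orientation preference depended piecewise continuously on position. Later analysis of BCM networks dealt mainly with equilibria (Cooper and Scofield, 1988; Intrator and Cooper, 1992). In particular, Castellani et al. (1999) found that lateral connections leave the stable responses unchanged and alter the probabilities of reaching them. Every assignment of orientations to cells, however disordered, is an equilibrium. To learn which map is produced, one must follow the dynamics to the end.

A separate line of work treats the map as a problem of pattern formation. Wolf and Geisel (1998) showed that a map emerging by linear instability is Gaussian, with a pinwheel density of at least $\pi$ that approaches $\pi$ for a narrow spectrum. They also identified the central difficulty: in a wide class of models, pinwheels afterwards annihilate in pairs. The leading remedy adds long-range suppressive interactions, which give densities near $\pi$ in amplitude equations (Wolf, 2005; Kaschube et al., 2008, 2010; see also arXiv:2612.45576). Pinwheels have also been preserved by hard saturation (Swindale, 1982) and by coupling to topography (Lee et al., 2003). Stevens et al. (2013) obtained densities near $\pi$ in simulations of a homeostatic Hebbian network. We know of no proof that a synaptic rule keeps this density for all time.

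We give such a proof for the BCM network at weak coupling. The value $\pi$ at emergence is due to Wolf and Geisel. What is new is that it survives the entire nonlinear evolution, with no long-range interaction and with plasticity never switched off. For the simplest circular environment we also prove the three observations of BCM's Appendix D, outside a set of cells of zero area, without assuming weak coupling. All results concern the averaged rule with the threshold of Intrator and Cooper (1992).

Sections II and III define the model. Section IV contains the results that do not need weak coupling, and Section V treats the pinwheel density. The proofs are in the appendices.

## II. PRELIMINARY REMARKS AND DEFINITIONS

### Environment

A stimulus is labeled by an angle $\omega$, equal to twice its orientation and uniformly distributed on the circle. Averages over $\omega$ are written $\langle\cdot\rangle$. The stimulus produces an input vector $d(\omega)$. Following BCM, we call the environment *circular* if the overlaps are rotation invariant and unimodal. We assume in addition that they contain finitely many consecutive harmonics.

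**(E)** $d(\omega)\cdot d(\omega')=g(\omega-\omega')$, where $g(\omega)=\sum_{|k|\le n}g_ke^{ik\omega}$, $n\geq1$, all $g_k=g_{-k}$ are positive, and $g$ is nonincreasing on $[0,\pi]$.

For $k\ge1$ we have $g_k=\pi^{-1}\int_0^\pi(-g')\,k^{-1}\sin k\omega\,d\omega$. Hence $g_k<g_1$ for $k\ge2$. We choose the unit of time so that $g_1=1$. The case $n=1$ is the *cosine environment*.

### Cortex

Neurons are labeled by points $x\in\mathbb R^2$, and neuron $x$ has afferent synapses $m(x)$. As in BCM's Appendix D, its response has a monosynaptic and a disynaptic part:

$$c(x,\omega)=(Km)(x)\cdot d(\omega),\qquad Km=m+L*m. \tag{1}$$

**(L)** The kernel $L$ is real and even. It extends holomorphically to a tube $|\operatorname{Im}x|<2r_0$, where $|L(x)|\le Ce^{-|\operatorname{Re}x|}$. Its Fourier transform satisfies $1+\hat L\ge\kappa>0$.

Differences of Gaussians have the required regularity. The last condition says that $K$ is positive definite; it does not require $L$ to be small. A *periodic cortex* is obtained by taking doubly periodic initial states.

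### Selectivity and pinwheels

We use BCM's index $\mathrm{Sel}=1-\langle c\rangle/\max c$. The *orientation map* is the first harmonic $\langle c(x,\omega)e^{i\omega}\rangle$, up to a positive constant. Half of its argument is the preferred orientation. A *pinwheel* is a point at which the map vanishes and around which it is continuous and nonzero, with winding number $\pm1$. This number is the *sign* of the pinwheel.

## III. MODIFICATION OF SYNAPSES IN A CORTICAL SHEET

Each cell obeys the BCM rule, averaged over the environment:

$$\dot m(x)=\langle c\,(c-\theta)\,d\rangle,\qquad\theta(x)=\langle c(x,\cdot)^2\rangle. \tag{2}$$

Write $c=\sum_{|k|\le n}z_ke^{-ik\omega}$, with $z_{-k}=\bar z_k$ and $z_k=0$ for $|k|>n$. Then

$$\dot z_k=g_kK\big[(z\star z)_k-\theta z_k\big],\qquad(z\star z)_k=\sum_jz_jz_{k-j},\qquad\theta=\sum_j|z_j|^2. \tag{3}$$

The mean response satisfies $\dot z_0=g_0K[\theta(1-z_0)]$. Thus $z_0\equiv1$ is preserved, and $z_0=1$ at every nonzero single-cell equilibrium. **We assume $z_0\equiv1$ throughout.**

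Put $u_k=\sqrt{2/g_k}\,z_k$ for $1\le k\le n$. Let $W(u)=\theta^2/4-\langle c^3\rangle/3+\text{const}$ be the objective function of Intrator and Cooper, normalized to have minimum 0, and let $f=-\nabla W$. Equation (3) becomes

$$\dot u=Kf(u)=F+h,\qquad F=f(u),\qquad h=L*F. \tag{4}$$

The synaptic velocity $\dot m$ is a fixed linear function of $F$. Near the unselective state $u=0$,

$$f(u)=Ju+O(|u|^2),\qquad J=\operatorname{diag}(1,g_2,\dots,g_n).$$

In the cosine environment we write $z=u_1$ and obtain exactly

$$\dot z=K\big[(1-|z|^2)z\big],\qquad W=\tfrac14(1-|z|^2)^2. \tag{5}$$

Equation (5) shows why positivity of $K$ is natural: if $1+\hat L$ is negative somewhere, even the uniform selective map is linearly unstable.

Let $\mathcal M$ be the set of zeros of $f$ of the form $u_k=a_ke^{ik\alpha}$ with every $a_k>0$. We call these the *tuned states*. Their responses have a unique global maximum, at $\omega=\alpha$. Equation (3) gives $\theta\ge2$ and $\theta^2=\langle c^3\rangle\le\theta\max c$, so $\mathrm{Sel}\ge1/2$. For $n=1$ the tuned states form the circle $|z|=1$, and $\mathrm{Sel}=2-\sqrt2$.

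In (4), a cell is driven by the rate at which its neighbors are changing. A settled neighbor exerts no force, whatever its orientation. The network therefore has a Lyapunov function centered at each point.

**Lemma 1.** *Assume (L). Let $W\ge0$ be any polynomial on a Euclidean space that tends to infinity at infinity, and let $u(\cdot,0)$ be bounded and continuous. Then (4) has a unique global solution, and it is bounded. There are $\mu_0,C_0>0$, depending only on the bounds in (L), such that*

$$\mathcal E_x(t)=\int e^{-2\mu_0|x-y|}W(u(y,t))\,dy$$

*is nonincreasing for every $x$, and for $t\ge s$*

$$W(u(x,t))+\tfrac12\int_s^t|F(x,t')|^2dt'\le W(u(x,s))+C_0\mathcal E_x(s). \tag{6}$$

Since $F$ is Lipschitz in time, (6) implies that $F(x,t)\to0$ for every $x$.

## IV. MATHEMATICAL RESULTS

The decay of $F$ does not imply convergence, since preferred orientations could keep drifting at a decreasing rate. Our first theorem excludes this. Call $W$ *nondegenerate* if its critical set is a disjoint union of manifolds whose tangent spaces are the kernels of the Hessian (the Morse–Bott condition).

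**Theorem 1.** *Assume, in addition to the conditions of Lemma 1, that $W$ is nondegenerate. Then*

$$\sup_{x\in\mathbb R^2}\int_0^\infty\big(|F(x,t)|+|h(x,t)|\big)\,dt\le C,$$

*where $C$ depends only on $W$, the bounds in (L), and a bound for the initial state. In particular, every cell converges to a single-cell equilibrium along a path of bounded length.*

The cosine environment is nondegenerate. So is every discrete circular environment of linearly independent patterns (Appendix A).

Strict positivity of $K$ matters. For the related equation $\dot u=f(u)-\int f(u)$, where the operator is only semidefinite, convergence is known under additional hypotheses (Ball and Şengül, 2015). Park and Pego (2023) showed that it can fail even for $f(u)=u-u^3$.

For the rest of this section we take the cosine environment and assume (L). Let $z_\infty$ be the final map and $Z=\{x:z_\infty(x)=0\}$. Every cell outside $Z$ ends in a tuned state.

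**Theorem 2.** *(a) Let the initial state be real analytic, of modulus at most 1, and not identically zero. Then $Z$ is locally the zero set of a nonzero real analytic map, so it is closed and has zero area. Outside $Z$ the convergence is locally uniform and $z_\infty$ is continuous.*

*(b) On a periodic cortex, let the real Fourier coefficients of the initial state be independent random variables with densities. Suppose they are bounded by constants that decay exponentially with frequency and have sum at most 1. Then almost surely $Z$ is finite and each of its points is a pinwheel.*

If the initial state depends on one coordinate only, (a) says that the discontinuities are isolated in that coordinate. This is the piecewise continuity observed by BCM.

Pinwheels are protected by a network analog of BCM's trap regions. Suppose that at some time $s$

$$W(z(x,s))+C_0\mathcal E_x(s)<\tfrac14\quad\text{for all $x$ on a closed curve.} \tag{7}$$

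Since $W(0)=1/4$, inequality (6) keeps $z$ away from zero on that curve. Its winding number can never change again.

**Theorem 3.** *(a) Take finitely many disjoint closed discs and assign an integer to each. There is a nonempty open set of initial states, in the uniform norm, with the following property. At all times $0\le t\le\infty$, the map has no zero outside the interiors of the discs, and it has the assigned winding number around each.*

*(b) Let $L$ be radial. Let the initial state be a uniformly bounded, continuous, stationary ergodic random field. Suppose that for some $\delta>0$ its support, for locally uniform convergence, contains all continuous functions of modulus at most $\delta$. Then almost surely there are disjoint circles of a fixed radius, with positive lower density, around each of which $z_\infty$ winds once.*

Thus singularities of opposite sign can stay arbitrarily close to one another forever, and a random map as in (b) never loses all its singularities.

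## V. PINWHEEL DENSITY IN VISUAL CORTEX

### Va. Development from a nearly unselective cortex

We return to a general environment satisfying (E) and make two further assumptions.

**(W)** $K=I+\varepsilon L*$, where $L$ is radial and satisfies (L). The function $\hat L$ attains a positive maximum exactly on a circle $|q|=q_0>0$. We put $\Lambda=2\pi/q_0$.

**(R)** $u(\cdot,0)=\delta\xi$. The random field $\xi$ is stationary, has a finite range of dependence, and is bounded by a constant together with its first three derivatives. Its first component satisfies $E\xi_1(x)=0$ and $E\xi_1(x)\xi_1(y)=0$. The spectral density of $\xi_1$ is a positive constant on $|q|=q_0$.

Condition (W) holds for the usual pattern of near excitation and more distant inhibition. Condition (R) does not require Gaussian statistics. For example, one may put a small smooth radial bump, with an independent uniform phase, at each point of a Poisson process that has no other point within unit distance.

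The linearized equation predicts the map $e^{tK}\delta\xi_1$. Let $T_*$ be the time at which its variance reaches 1, and set

$$\psi_*=e^{T_*K}\delta\xi_1.$$

We call $T_*$ the time of emergence. We study the limit

$$\varepsilon\to0,\qquad\varepsilon\log(1/\delta)\to\infty. \tag{8}$$

The second condition gives the weak lateral connections time to select a wavelength. No lower bound is imposed on $\delta>0$.

*Berry's random wave* is the centered complex Gaussian field $\psi$ with

$$E\psi(x)\overline{\psi(y)}=J_0(q_0|x-y|),\qquad E\psi(x)\psi(y)=0.$$

Almost surely it is smooth, its zeros are nondegenerate, and none lies on a given circle or segment. The expected number of zeros per unit area is $q_0^2/4\pi=\pi/\Lambda^2$ (Berry and Dennis, 2000; Azaïs and Wschebor, 2009, Chapter 6).

To count pinwheels at resolution $\ell$, divide the cortex into squares of side $\ell$. Count those on whose boundary $u_1(\cdot,t)$ does not vanish and has nonzero winding number. Let $\Pi(\ell,t)$ be their number per area $\Lambda^2$. By the ergodic theorem, this is almost surely $\Lambda^2/\ell^2$ times the probability that a given square is counted.

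**Theorem 4.** *Assume (E), (W) and (R). Fix a closed disc $D$ and $r>0$, and let $D_r=\{x\in D:|\psi_*(x)|\ge r\}$. In the limit (8) the following hold.*

*(a) $\psi_*$ converges in law to $\psi$ in $C^1(D)$.*

*(b) With probability tending to 1, $u_1(x,t)\ne0$ for all $x\in D_r$ and all $t\ge T_*$. On the same event, $u_1(\cdot,t)$ and $\psi_*$ have equal winding numbers along every closed curve in $D_r$, and every cell in $D_r$ approaches the set of tuned states as $t\to\infty$.*

*(c) The pinwheel density tends to $\pi$, uniformly in time:*

$$\lim_{\ell\to0}\ \limsup_{(8)}\ \sup_{t\ge T_*}\ |\Pi(\ell,t)-\pi|=0.$$

*(d) In the cosine environment, with probability tending to 1, every point of $Z\cap D$ is a pinwheel. These pinwheels, with their signs, converge in law to the signed zeros of $\psi$ in $D$. Moreover,*

$$\sup_{D_r}\big|z_\infty-\psi_*/|\psi_*|\big|\to0\quad\text{in probability.}$$

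The nearest mathematical precedent we know is the work of Hairer, Lê and Rosati (2023), in which small random data for the Allen–Cahn equation generate the nodal set of a Gaussian field. Those interfaces then move by mean curvature. Here the Gaussian pattern is retained at $t=\infty$.

### Vb. Related experimental data

Kaschube et al. (2010) measured densities within a few percent of $\pi$ in tree shrew, galago and ferret. In Theorem 4 this value is independent of the shape of the lateral kernel, of the overlaps $g$, and of the law of the initial state, within the stated classes. Part (d) determines the whole limiting point process, so its other statistics can also be compared with data.

In Theorem 2, cells arbitrarily near a pinwheel end as selective as those far from it. Selective cells are indeed found at pinwheel centers (Maldonado et al., 1997), in an orderly arrangement (Ohki et al., 2006). The latter study found somewhat broader tuning near the centers, which the final state of our model does not reproduce.

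## VI. DISCUSSION

In the BCM network, lateral connections influence the path of development but do not enter the function being minimized. They impose order while cells are still changing, and their influence ends when the cells settle. A pinwheel then costs no energy, so nothing is gained by removing it. Theorem 1 shows that the lateral influence has a finite integral over time. A comparable pinning of interfaces is known in viscoelasticity (Friesecke and McLeod, 1996).

It follows that a permanent density near $\pi$ does not by itself imply long-range suppression. The two explanations differ in their response to disturbance. Long-range models attract the map toward particular layouts. In the present model every smooth deformation of a tuned map is another equilibrium, and nothing restores the original.

The results have the following limits.

1. The value $\pi$ is proved in the limit (8), which requires very small initial fluctuations. At fixed coupling we prove only positive density, under the conditions of Theorem 3(b).
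2. With several harmonics, Theorem 4 controls winding numbers and selectivity away from the pinwheel cores. It does not describe the cores or assert that orientations converge.
3. We have not treated the fluctuations caused by presenting stimuli one at a time, a uniform decay term, plastic lateral connections, or the threshold used in 1982. Each could cause a slow drift that is absent here.

## Appendix A: Finite Total Modification

Constants denoted by $C$ may change from line to line. Here they depend only on the quantities listed in Theorem 1.

### Proof of Lemma 1

Let $\rho(y)=e^{-\mu|x-y|}$. On $L^2$, the operator $\rho K\rho^{-1}-K$ has norm at most $\int|L(y)|(e^{\mu|y|}-1)\,dy$. Hence there is $\mu_0\in(0,1/4]$ such that, for $0<\mu\le\mu_0$ and bounded $v$,

$$\int\rho^2\,v\cdot Kv\ge\frac\kappa2\int\rho^2|v|^2. \tag{A1}$$

Picard iteration gives a unique local solution of (4), along which $\partial_tW(u)=-F\cdot KF$. By (A1) and the Cauchy–Schwarz inequality, for a suitable $C_0$,

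$$\dot{\mathcal E}_x\le-\frac\kappa2\int e^{-2\mu_0|x-y|}|F(y,t)|^2dy\le-\frac{|h(x,t)|^2}{2C_0}.$$

Also $\partial_tW(u)\le-\frac12|F|^2+\frac12|h|^2$. Integration gives (6). This bounds $u$, so the solution is global. ∎

### Proof of Theorem 1

We show that each cell can exceed a multiple of the surrounding lateral drive only by a bounded total amount. We then show that these excesses control the drive itself.

Since $u$ is bounded,

$$|\partial_tF|\le C(|F|+|h|)\le C. \tag{A2}$$

A polynomial has finitely many critical values. By nondegeneracy there are $\eta\in(0,1]$ and $C_1$ with the following property. On the part of a ball containing the range of $u$ where $|f|<3\eta$, the critical value $W_*$ nearest to $W$ is locally constant, and $V=W-W_*$ satisfies

$$|V|\le C_1|f|^2. \tag{A3}$$

Fix a smooth function $\beta$ with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Put

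$$\nu=\frac1{8C_1},\qquad\mu=\min\Big(\mu_0,\frac\nu2,\frac\kappa{8C_1}\Big).$$

For space-time points $P=(x,s)$ and $P'=(y,t)$, define

$$\rho_P(P')=e^{-\mu(|x-y|+|s-t|)},\qquad H(P)=\sup_{P'}\rho_P(P')\,|h(P')|.$$

Then $H$ is bounded, and $\rho_P(P')H(P')\le H(P)$.

*Step 1: one cell.* Fix $x$ and put $e=\beta(|F|/\eta)V$. Then $|e|\le C_1|F|^2$. Treating the cases $|F|<\eta$ and $|F|\ge\eta$ separately gives

$$|F|^2\le-2\dot e+|h|^2+C\mathbf 1_{|F|\ge\eta}.$$

Multiply by $e^{-2\nu|t-s|}$ and integrate by parts over $t\ge0$. The derivative of the weight contributes at most $4\nu C_1=1/2$ times the left side, and is absorbed. By (A2) we also have $|F(s)|^2\le C\int_s^{s+1}(|F|^2+|h|^2)\,dt$. Therefore

$$|F(x,s)|^2\le Ce^{-2\nu s}+C\int_0^\infty e^{-2\nu|t-s|}\big(|h|^2+\mathbf 1_{|F|\ge\eta}\big)\,dt.$$

The term containing $h$ is at most $CH(x,s)^2$.

Let $I_x$ consist of 0 and the integers $j$ for which $|F(x,\cdot)|\ge\eta$ somewhere on $[j,j+1]$. By (6) and (A2), $I_x$ has at most $C$ elements. Taking square roots, we find a constant $A\ge1$ such that

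$$|F|\le\max(AH,R),\qquad R(x,s)=C\sum_{j\in I_x}e^{-\nu|s-j|},\qquad\int_0^\infty R\,ds\le C. \tag{A4}$$

If $h\equiv0$ we are done. Otherwise $H>0$ everywhere, and we set

$$\lambda=\min(AH,\eta),\qquad b=|F|\,\mathbf 1_{|F|>\lambda}.$$

By (A4), $b\le R+|F|^2/\eta$. Hence

$$\sup_x\int_0^\infty b(x,t)\,dt\le C. \tag{A5}$$

Note also that $|h|\le C\lambda$, and that $|\partial_t\lambda|\le\mu\lambda$ almost everywhere.

*Step 2: the remaining motion.* Put $\chi=\beta(|F|/\lambda)$ and $G=\chi F$, and now let $e=\chi^2V$. Then

$$|G|\le2\lambda,\qquad|F-G|\le b,\qquad|e|\le C_1|G|^2.$$

The derivative $\partial_t\chi$ vanishes unless $\lambda<|F|<2\lambda$. On that set it is bounded, by (A2), and $|V|\le C\lambda b$. Moreover $|(1-\chi)G\cdot h|\le C\lambda b$. Thus

$$\partial_te=-\chi^2F\cdot(F+h)+O(\lambda b)=-|G|^2-G\cdot h+O(\lambda b).$$

Substituting $h=L*G+L*(F-G)$ gives

$$G\cdot KG\le-\partial_te+C\lambda\,(b+|L|*b).$$

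Multiply by $\rho_P^2$ and integrate over space and time. The left side is bounded below by (A1). On the right, integrate by parts in time. The interior term is at most $2\mu C_1\iint\rho_P^2|G|^2$, and is absorbed. For the other terms use $\rho_P\lambda\le AH(P)$, together with $|e|\le C\lambda$ at $t=0$. The result is

$$\iint\rho_P^2|G|^2\le CH(P)B(P),\qquad B(P)=e^{-\mu s}+\iint\rho_P\,b. \tag{A6}$$

*Step 3: closing the estimate.* Let $M(t)=\int e^{-|x-y|/2}|F(y,t)|\,dy$. Then $|h(x,t)|\le CM(t)$, and (A2) gives $|\dot M|\le CM$. So $|h(P)|\le C\int_s^{s+1}M\,dt$. Using $|F|\le|G|+b$, the Cauchy–Schwarz inequality and (A6),

$$|h(P)|\le C\sqrt{H(P)B(P)}+CB(P)\le\tfrac12H(P)+CB(P).$$

Like $H$, the function $B$ satisfies $\rho_P(P')B(P')\le B(P)$. Taking the supremum that defines $H$ gives $H\le\frac12H+CB$, hence $H\le CB$.

By (A5), $\int_0^\infty B(x,s)\,ds\le C$. The same bound follows for $H$, for $|h|$, and by (A4) for $|F|$. ∎

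### Discrete circular environments

Consider $M$ equiprobable, linearly independent patterns with a circulant overlap matrix. The condition $\langle c\rangle=1$ is again preserved, and a linear change of variables gives (4). The critical points are $c=(M/|S|)\mathbf 1_S$, with $S$ a nonempty set of patterns. The Hessian there is a positive multiple of

$$\sum_{i\notin S}v_i^2-\sum_{i\in S}v_i^2+\frac2{|S|}\Big(\sum_{i\in S}v_i\Big)^2.$$

This form is negative definite on zero-sum vectors supported in $S$, and positive definite on zero-sum vectors constant on $S$. These subspaces are complementary in the tangent space and orthogonal for the form. Hence $W$ is nondegenerate.

## Appendix B: The Final Map in the Cosine Environment

Let $D$ be a closed disc, or the whole of a periodic cortex. Let $\mathfrak A$ be either $C^1(D)$ or the algebra of bounded holomorphic functions on the complex $r_0$-neighborhood of $D$ that are real at real points. We regard $z$ and $h$ as pairs of real functions, and combine the norms of the two components in the Euclidean way.

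By (L), $\|h(t)\|_{\mathfrak A}\le C_D\int e^{-|y|}|F(y,t)|\,dy$. This tends to zero, and by Theorem 1 it is integrable in time.

**Lemma B.** *Suppose $\|h(t)\|_{\mathfrak A}\le\eta\le1/10$ for $t\ge T$. Then $\dot\zeta=f(\zeta)+h$ has a solution on $[T,\infty)$ with $\|\zeta(t)\|_{\mathfrak A}\le2\eta$. For $w=z(\cdot,T)-\zeta(\cdot,T)$ the following hold.*

1. *$Z\cap D=\{w=0\}$.*
2. *If $x\in D$, $t\ge T$ and $|z(x,t)|<1/2$, then $|w(x)|\le e^{-(t-T)/4}$.*
3. *On $D\setminus Z$ the convergence to $z_\infty$ is locally uniform, and $z_\infty$ and $w$ have the same winding numbers.*

*Proof.* Consider the Lyapunov–Perron equation

$$\zeta(t)=-\int_t^\infty e^{t-s}\big(h-|\zeta|^2\zeta\big)(s)\,ds. \tag{B1}$$

Its right side preserves the ball of radius $2\eta$ and has Lipschitz constant at most $12\eta^2$ there. This gives $\zeta$. Applying uniqueness with later starting times shows that $\zeta(t)\to0$.

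If $w(x)=0$, then $z(x,\cdot)=\zeta(x,\cdot)$, so $x\in Z$. On the disc $|z|\le1/2$ we have $Df\ge1/4$. While $z$ remains there, $|z-\zeta|\ge|w|e^{(t-T)/4}$. On the boundary of this disc the radial velocity is at least $3/8-\eta>0$, so a cell that leaves cannot return. This proves 1 and 2.

On a compact subset of $D\setminus Z$ we therefore have $|z|\ge1/2$ after a fixed time. Then $|z|\to1$ uniformly, and $|\partial_t\arg z|\le2\|h\|_{\mathfrak A}$ is integrable. Finally, $z(t)-\zeta(t)$ never vanishes off $Z$, and it deforms $w$ into $z_\infty$. ∎

In particular, every nondegenerate zero of $w$ in the interior of $D$ is a pinwheel.

### Proof of Theorem 2(a)

Use the holomorphic algebra and a large $T$. The function $z(\cdot,T)$ solves an ordinary differential equation whose initial value and forcing are analytic in $x$. So $w$ is analytic.

If $w$ vanished identically for one disc, the corresponding function would vanish identically for every larger disc, and $Z$ would be the whole plane. Then $\mathcal E_x(t)$ would tend to $\frac14\int e^{-2\mu_0|y|}dy$. By our assumptions on the initial state this exceeds $\mathcal E_x(0)$, contradicting Lemma 1. The remaining claims follow from Lemma B. ∎

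### Proof of Theorem 2(b)

The initial state lies in a separable Banach space of Fourier series with an exponentially weighted $\ell^1$ norm. Fix a nonzero element $z^\circ$ of modulus at most 1. By separability, it suffices to find a neighborhood of $z^\circ$ in which the exceptional states have probability zero.

Let $\mathcal E(t)$ be the integral of $W$ over the torus. It is nonincreasing. In the holomorphic algebra, $\|h\|_{\mathfrak A}\le C\mathcal E^{1/2}$.

*Step 1: uniform exponential decay.* For $z^\circ$, part (a) gives $\mathcal E(t)\to0$. Since $\mathcal E$ is nonincreasing, Lemma B applies with a common time $T_0$ near $z^\circ$. For the same reason, $h(t)$ is continuous in the initial state at $z^\circ$, uniformly in $t$. Hence $w$ is continuous at $z^\circ$ in every $C^k$ norm.

For $z^\circ$, the map $w$ is analytic and nonzero. So the torus is covered by finitely many squares, on each of which some directional derivative, of some order $k\ge0$, of one component of $w$ is bounded away from zero. These bounds persist on a ball $U_0$ of initial states.

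We use the standard sublevel estimate: if $k\geq1$ and $|\varphi^{(k)}|\ge c$ on an interval, then $\{|\varphi|\le s\}$ has length at most $C_k(s/c)^{1/k}$ (see Carbery, Christ and Wright, 1999). With Lemma B(2), it shows that the area $a(t)$ of $\{|z|<1/2\}$ decays exponentially, uniformly on $U_0$.

Where $|z|\ge1/2$ we have $|F|^2=4|z|^2W\ge W$. Thus $\dot{\mathcal E}\le-\kappa(\mathcal E-a/4)$. For some $\gamma\in(0,1/2)$, therefore,

$$\mathcal E(t)^{1/2}\le Ce^{-2\gamma t}\quad\text{on }U_0. \tag{B2}$$

*Step 2: response to a perturbation.* Let $v$ solve the linearized equation $\dot v=K\,Df(z)v$. Put $S=\|v\|_\infty$ and $Q^2=\int v\cdot K^{-1}v$, so that $Q$ is comparable to $\|v\|_2$. Since $Df(z)\le1-|z|^2\le1$,

$$(Q^2)'\le Ce^{-2\gamma t}S^2,\qquad S'\le S+CQ.$$

For $T\ge T_0$, let $Y(t)=\sup_{T\le s\le t}e^{-(s-T)}S(s)$. Integrating the two inequalities gives

$$Q(t)\le Q(T)+Ce^{-\gamma T}e^{(1-\gamma)(t-T)}Y(t),$$

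$$Y(t)\le S(T)+CQ(T)+Ce^{-\gamma T}Y(t).$$

For large $T$ it follows that $Y\le CS(T)$. The variation of $h$ is $L*(Df(z)v)$, whose $\mathfrak A$-norm is at most

$$CQ(t)\le C\big(\|v(T)\|_2+e^{-\gamma T}\|v(T)\|_\infty\big)e^{(1-\gamma)(t-T)}.$$

Take two initial states in $U_0$ that differ by $p$. Integrate this bound along the segment joining them, and subtract the two equations (B1). In the norm $\sup_{t\geq T}e^{-(1-\gamma)(t-T)}\|\cdot\|_{\mathfrak A}$, the integral operator in (B1) has norm at most $1/\gamma$. For large $T$ the cubic term has Lipschitz constant below $\gamma/2$. Hence

$$\|\zeta'(T)-\zeta(T)\|_{C^1}\le C_2\sup\big(\|v(T)\|_2+e^{-\gamma T}\|v(T)\|_\infty\big). \tag{B3}$$

The supremum is over the linearized solutions along the segment with $v(0)=p$. The constant $C_2$ does not depend on $T$.

*Step 3: transversality.* Fix a point $x_0$. For $\alpha=(a,A)\in\mathbb R^2\times\mathbb R^{2\times2}=\mathbb R^6$, put

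$$\varphi_\alpha(x)=\beta(|x-x_0|/r)\,\big(a+A(x-x_0)\big),$$

with $\beta$ as in Appendix A. Then $\|\varphi_\alpha\|_2\le Cr|\alpha|$ and $\|\varphi_\alpha\|_\infty\le C|\alpha|$. Choose $r\le1/8$ small and $T$ large, so that the right side of (B3) would be at most $|\alpha|/8$ if $v(T)$ were $\varphi_\alpha$.

The linearized map $v(0)\mapsto v(T)$ is an isomorphism of $C^1$ and depends continuously on the initial state. Trigonometric polynomials are dense in $C^1$. We can therefore choose trigonometric polynomials $p_\alpha$, linear in $\alpha$, whose images approximate $\varphi_\alpha$ as closely as we wish throughout a smaller ball $U$ about $z^\circ$.

Define $w$ using this $T$, and write $jw=(w,Dw)$. For two states in $U$ differing by $p_\alpha$, we obtain

$$|jw'(x)-jw(x)-\alpha|\le|\alpha|/2\qquad\text{for }|x-x_0|\le r.$$

So on each six-dimensional slice of $U$ parallel to the $p_\alpha$, the map $\alpha\mapsto jw(x)$ has an inverse with Lipschitz constant 2.

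The functions $w$ are bounded in $C^2$ on $U$. Cover the disc $|x-x_0|\le r$ by an $s$-net of $O(s^{-2})$ points. If $w$ has a degenerate zero in the disc, then at some net point $jw$ is within $Cs$ of a fixed compact part of $\{a=0,\ \det A=0\}$. This neighborhood has volume $o(s^2)$, because $\{\det A=0\}$ is a closed null set. Letting $s\to0$ shows that the exceptional states, which form a relatively closed set, have measure zero in every slice.

The $p_\alpha$ involve finitely many Fourier coefficients, and these have a joint density given the others. By Fubini's theorem the exceptional states in $U$ have probability zero. Finitely many discs of radius $r$ cover the torus, so intersecting the corresponding balls $U$ completes the proof. ∎

### Proof of Theorem 3

By Lemma B(3), a winding number trapped by (7) is retained at $t=\infty$.

(a) Identify the plane with $\mathbb C$. Let $x_j$ be the centers and $n_j$ the assigned integers. Take

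$$z(x,0)=\prod_j\Big(\frac{x-x_j}{|x-x_j|}\Big)^{n_j}\min\Big(1,\frac{|x-x_j|}s\Big).$$

Then $\mathcal E_x(0)\le Cs^2$ for every $x$, and $W=0$ at distance at least $s$ from the centers. For small $s$, the left side of (7) is at most $1/8$ outside the interiors of the discs. It stays below $1/4$ under small uniform perturbations.

(b) We may assume $\delta\le1$. The solution starting from $\delta\,xe^{-|x|^2}$ satisfies $z(e^{i\alpha}x,t)=e^{i\alpha}z(x,t)$. By Theorem 2(a), some circle about the origin avoids $Z$, and $z_\infty$ winds once around it. Both $W$ and $\mathcal E_x$ tend to zero uniformly on this circle. So (7) holds there at some finite time, with winding number 1.

For two bounded solutions, $\sup_xe^{-|x|/2}|z-z'|$ grows at most exponentially. The same conclusion therefore holds for every initial state, within a given uniform bound, that is close enough to this one on a large disc. That event has positive probability. By the ergodic theorem, the centers of trapped circles form a set of positive density. A maximal subset with mutual distances exceeding the diameter gives the required circles. ∎

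## Appendix C: One Cell Under Weak Forcing

We return to general $n$ and write $e_1=(1,0,\dots,0)$.

**Lemma C.** *For every $B$ there is $\eta>0$ with the following property. Let $\dot u=f(u)+h$ and $|u|\le B$ on $[0,\infty)$. Suppose that for some $p\in\mathbb C$,*

$$0<|p|\le\eta,\qquad|u(0)-pe_1|\le\eta|p|,\qquad\sup_t|h|\le\eta|p|.$$

*Then $u_1$ never vanishes, and every zero of $f$ that is a limit point of $u(t)$ is a tuned state.*

*Proof.* We use the theorem of Łojasiewicz (1984) that a bounded half-trajectory of an analytic gradient flow converges. Let

$$\mathcal P=\{u:\ u_k=a_ke^{ik\alpha}\text{ for some }\alpha,\text{ with }a_1>0\text{ and all }a_k\ge0\}.$$

The first three steps concern the unforced single-cell flow. By symmetry we may take $\alpha=0$.

*Step 1: invariance.* Equation (3) preserves nonnegative real coefficients. For these, $\dot z_k\ge g_k(z_1z_{k-1}-\theta z_k)$. So $\mathcal P$ is forward invariant, and its trajectories have all $a_k>0$ at positive times. The equilibria in $\mathcal P$ are exactly $\mathcal M$.

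*Step 2: $\mathcal M$ is compact and attracts $\mathcal P$.* Let $z^*$ be a nonnegative equilibrium with $z_1^*=0$, and let $\theta^*$ be its threshold. Its support is symmetric and closed under sums that remain in $[-n,n]$. It therefore consists of the multiples of some $b\ge2$, where we take $b=n+1$ if the support is $\{0\}$. Put

$$I=\{k:|k|\le n,\ k\equiv1\bmod b\},\qquad M(z)=(z_{k-j})_{k,j\in I}.$$

We claim that the largest eigenvalue of $M(z^*)$ exceeds $\theta^*/2$. If the support is $\{0\}$, then $M(z^*)$ is the identity and $\theta^*=1$. Otherwise let $k_*$ be the largest element of the support. On the support, the matrix $(z^*_{k-j})$ has eigenvectors $(z_k^*)$ and $(kz_k^*)$, with eigenvalues $\theta^*$ and $\theta^*/2$. So the vector $((k_*-k)z_k^*)$ has Rayleigh quotient above $\theta^*/2$. It vanishes at $k_*$, so its shift by one index is supported in $I$. This proves the claim.

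Let $y\ge0$ be a Perron eigenvector of $M(z^*)$, and put $Y=\sum_{k\in I}y_kz_k/g_k$. For nonnegative $z$ near $z^*$,

$$\dot Y\ge\sum_{j\in I}z_j\big(2(M(z)y)_j-\theta y_j\big)\ge cY$$

with $c>0$. No trajectory with positive coefficients can remain near $z^*$ forever. It follows that every trajectory in $\mathcal P$ converges to a point of $\mathcal M$, and that $\mathcal M$ is closed. It is bounded because $u\cdot f(u)<0$ for large $u$.

*Step 3: alignment of the phases.* Near a point of $\mathcal M$, write $u_k=a_ke^{i\varphi_k}$. Then

$$W=W_0(a)-\sum_{j,k\ge1,\ j+k\le n}W_{jk}(a)\cos(\varphi_j+\varphi_k-\varphi_{j+k}),\qquad W_{jk}>0,$$

and $a_k^2\dot\varphi_k=-\partial W/\partial\varphi_k$. On $\mathcal P$, the Hessian in $\varphi$ is positive semidefinite, with kernel spanned by $(1,2,\dots,n)$. Hence the differences $\chi_k=\varphi_k-k\varphi_1$, for $k\ge2$, obey

$$\dot\chi=-A(a)\chi+O(|\chi|^2),$$

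where $A(a)$ has positive eigenvalues. A suitable norm of $\chi$ therefore decays exponentially while the trajectory stays near the given point.

It follows that every equilibrium near $\mathcal M$ belongs to $\mathcal M$. It also follows that every trajectory converging to a point of $\mathcal M$ as $t\to-\infty$ lies in $\mathcal P$.

*Step 4: forced trajectories.* Let $u^j$ be uniformly bounded forced solutions, with $\sup|h^j|\to0$ and $u^j(0)\to v\in\mathcal P$. We claim that if $u^j(t_j)\to v_*$ for any times $t_j\ge0$, then $v_*\in\mathcal P$. The proof is by induction on the number of critical values not exceeding $W(v)$.

If $(t_j)$ has a bounded subsequence, Step 1 applies. Otherwise, by Step 2, there are $s_j\le t_j$ with $u^j(s_j)\to v'\in\mathcal M$ and $W(v')\le W(v)$. Let $\mathcal M'$ be the part of $\mathcal M$ at level $W(v')$. If $v_*\in\mathcal M'$ we are done.

If not, Steps 2 and 3 provide a compact neighborhood of $\mathcal M'$ that contains neither $v_*$ nor any other equilibrium. Let $s_j'\in(s_j,t_j]$ be the first exit time from it. Since $v'$ is an equilibrium, $s_j'-s_j\to\infty$. Along a subsequence, $u^j(s_j')$ tends to a boundary point $v''$ whose backward trajectory stays in the neighborhood. That trajectory converges to a point of $\mathcal M'$. So $v''\in\mathcal P$ by Step 3, and $W(v'')<W(v')$. The induction hypothesis, applied from the times $s_j'$, proves the claim.

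*Step 5: departure from the origin.* Suppose the lemma is false. After rotation there are counterexamples $u^j$ with

$$0<p_j\to0,\qquad u^j(0)=p_j(e_1+o(1)),\qquad\sup|h^j|=o(p_j).$$

Fix a small $s_0>0$, and let $\tau_j=\log(s_0/p_j)$. Since $f=Ju+O(|u|^2)$ and $\|J\|=1$, variation of constants and a continuity argument give, for large $j$ and $t\le\tau_j$,

$$|u^j(t)|\le2p_je^t,\qquad|u_1^j(t)-p_je^t|\le\tfrac12p_je^t.$$

The same bounds hold for the unforced solution $\bar u^j$ starting at $p_je_1$, which lies in $\mathcal P$. Moreover,

$$|u^j-\bar u^j|'\le(1+Cp_je^t)|u^j-\bar u^j|+|h^j|.$$

So $|u^j-\bar u^j|(\tau_j)=o(1)$, and a subsequence of $u^j(\tau_j)$ converges to a point of $\mathcal P$.

By Step 4, all limit points of $u^j(t_j)$ with $t_j\ge\tau_j$ lie in $\mathcal P$. The set $\{u_1=0\}$ and the set of equilibria outside $\mathcal M$ are both closed and disjoint from $\mathcal P$. For large $j$, the trajectory after time $\tau_j$ therefore stays a positive distance from both. This contradicts the choice of $u^j$. ∎

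## Appendix D: Proof of Theorem 4

The bounds of Lemma 1 are uniform for $\varepsilon,\delta\le1$. In particular,

$$|u|\le C,\qquad|h|+|\nabla h|\le C\varepsilon. \tag{D1}$$

Let $v(t)=e^{tKJ}\delta\xi$ be the linearized solution, and put $\sigma(t)^2=E|v_1(x,t)|^2$. Let $S$ be the spectral density of $\xi_1$. It is continuous, and $\int|q|^6S\,dq<\infty$. We have

$$\sigma(t)^2=\delta^2e^{2t}N_{\varepsilon t}^2,\qquad N_\tau^2=\int e^{2\tau\hat L}S\,dq.$$

Hence $|\dot\sigma/\sigma-1|\le C\varepsilon$. In the limit (8), it follows that $\tau=\varepsilon T_*\to\infty$.

*Step 1: proof of (a).* The spectral measure of $\psi_*$ is $N_\tau^{-2}e^{2\tau\hat L}S\,dq$. Fix a thin annulus $\mathcal A$ around $|q|=q_0$. Let $M'$ be the supremum of $\hat L$ outside it, so that $0\le M'<\max\hat L$. Then $e^{\tau M'}/N_\tau$ tends to zero exponentially.

The spectral measure therefore converges to the uniform measure on the circle, and the covariances converge to those of $\psi$. Its sixth moments are bounded for all $\tau\ge0$. So $E\|\psi_*\|_{H^3(D)}^2\le C$, which gives tightness in $C^1(D)$.

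Write $\psi_*=\xi_1/N_\tau+\Gamma*\xi_1$, where $\hat\Gamma=(e^{\tau\hat L}-1)/N_\tau$. The first term tends to zero. Outside $\mathcal A$,

$$|\hat\Gamma|\le\tau|\hat L|e^{\tau M'}/N_\tau,$$

which tends to zero in $L^1$ and in $L^2$. On $\mathcal A$, the $L^2$ norm of $\hat\Gamma$ is at most $(\min_{\mathcal A}S)^{-1/2}$, so its $L^1$ norm is at most $C|\mathcal A|^{1/2}$. Since the annulus can be arbitrarily thin,

$$\|\Gamma\|_2\le C,\qquad\|\Gamma\|_\infty\to0.$$

The joint cumulants of order $j$ of the real and imaginary parts of $\xi_1$ are bounded. They vanish unless all $j$ points lie within $j$ dependence ranges of each other. By Hölder's inequality, the joint cumulants of $\Gamma*\xi_1$ of order $j\ge3$ are at most $C_j\|\Gamma\|_\infty^{j-2}\|\Gamma\|_2^2$, which tends to zero. The limit is thus Gaussian, and (a) is proved.

For $k\ge2$ and small $\varepsilon$, the inequality $g_k<1$ gives $\|v_k(t)\|_{C^1}\le Ce^{-ct}\sigma(t)$. Together with the sixth-moment bound, this yields

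$$E\|v(t)\|_{C^1(D)}^2\le C\sigma(t)^2\qquad\text{for all }t\ge0. \tag{D2}$$

*Step 2: the nonlinear error at one point.* On an infinite cortex some regions saturate early. We control their influence by a truncated moment.

Write $f(u)=Ju+R(u)$ and $e=u-v$. Then

$$\dot e=Je+R(u)+\tilde h,\qquad\tilde h=\varepsilon L*(Je+R(u)),\qquad e(0)=0.$$

We have $|R(u)|\le C(|e|^2+|v|^2)$. Since $u$ is bounded, for every $\eta\in(0,1]$,

$$|e|+|R(u)|\le C_\eta\big(\min(|e|,\eta)+|v|^2\big).$$

Put $a(t)=E\min(|e(x,t)|,\eta)$. By stationarity, $E|\tilde h|\le C_\eta\varepsilon(a+\sigma^2)$. Therefore

$$\dot a\le(1+C\eta+C_\eta\varepsilon)\,a+C_\eta\sigma^2.$$

Choose $\eta$, and then $\varepsilon$, so small that the coefficient of $a$ is at most $5/4$ and $\sigma^2$ grows at a rate of at least $3/2$. Gronwall's inequality gives $a\le C\sigma^2$. Differentiating the kernel in the formula for $\tilde h$, we conclude that

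$$E\|\tilde h(t)\|_{C^1(D)}\le C\sigma(t)^2. \tag{D3}$$

*Step 3: the nonlinear error on a disc.* Let $T=T_*-\frac12\log(1/\varepsilon)$. Then $T\to\infty$ and $\sigma(T)\le2\sqrt\varepsilon$. With all norms in $C^1(D)$, set

$$y(t)=e^{T-t}\|e(t)\|,\qquad X=\int_0^Te^{T-s}\big(C\|v(s)\|^2+\|\tilde h(s)\|\big)\,ds.$$

By (D2), (D3) and the growth rate of $\sigma^2$, we have $EX\le C\sigma(T)^2\le C\varepsilon$. Since $\|R(u)\|\le C\|u\|^2$, variation of constants gives, for $t\le T$,

$$y(t)\le X+C\int_0^te^{-(T-s)}y(s)^2\,ds.$$

By continuity, $y\le2X$ whenever $X<1/(4C)$. Thus $\|e(T)\|/\sqrt\varepsilon\to0$ in probability.

Next, $v_1(T)=\sqrt\varepsilon\,\exp\!\big(-\frac12\varepsilon\log(1/\varepsilon)\,L*\big)\psi_*$, and the operator in this formula tends to the identity. The other components of $v(T)$ are $o(\sqrt\varepsilon)$. Hence

$$\big\|\varepsilon^{-1/2}u(T)-\psi_*e_1\big\|_{C^1(D)}\to0\quad\text{in probability.} \tag{D4}$$

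*Step 4: proof of (b).* At time $T$, the cells of $D_r$ have amplitude of order $\sqrt\varepsilon$. By (D1), their forcing is $O(\varepsilon)$ for all time. By (D4) and tightness, with probability tending to 1, Lemma C applies to all these cells at once, with $p=\sqrt\varepsilon\,\psi_*(x)$.

So $u_1$ has no zero in $D_r\times[T,\infty)$. Its winding numbers there are constant in time, and by (D4) they equal those of $\psi_*$. By Lemma 1, every limit point of $u(x,t)$ is a zero of $f$. By Lemma C it is a tuned state.

*Step 5: proof of (c).* Fix a square of side $\ell$. Almost surely $\psi$ has no zero on its boundary. Apply (a) and (b), and then let $r\to0$. The probability that the square is counted converges, uniformly for $t\ge T_*$, to the probability $p_\ell$ that $\psi$ has nonzero winding number around it.

Among the grid squares contained in the unit square, count those around which $\psi$ winds. This count is at most the number of zeros of $\psi$ in the unit square. Almost surely it tends to that number as $\ell\to0$ along any fixed sequence. Dominated convergence gives $p_\ell/\ell^2\to\pi/\Lambda^2$.

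*Step 6: proof of (d).* By (D1), Lemma B applies at time $T$, with $\mathfrak A=C^1(D)$ and $\eta=C\varepsilon$. Thus $Z\cap D=\{w=0\}$. By (D4), $w/\sqrt\varepsilon-\psi_*\to0$ in probability in $C^1(D)$, so $w/\sqrt\varepsilon$ converges in law to $\psi$.

Almost surely the zeros of $\psi$ in $D$ are interior and nondegenerate. This property is open in $C^1(D)$, and where it holds the zeros and their signs depend continuously on the function. With Lemma B(3), this proves the claims about pinwheels.

Finally, the constant in Theorem 1 is uniform in $\varepsilon$. Therefore

$$\int_0^\infty|h(x,t)|\,dt\le\varepsilon\|L\|_1\sup_y\int_0^\infty|F(y,t)|\,dt\le C\varepsilon.$$

With probability tending to 1, $|z(x,T)|\ge r\sqrt\varepsilon/2$ on $D_r$. By (D1), the radial velocity at that amplitude is positive for small $\varepsilon$, so the bound persists. The total change of $\arg z$ after time $T$ is then at most

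$$\int_T^\infty\frac{|h|}{|z|}\,dt\le\frac{C\sqrt\varepsilon}r.$$

Together with (D4), this proves the last claim. ∎

## BIBLIOGRAPHY

Azaïs, J.-M. and Wschebor, M. (2009) *Level Sets and Extrema of Random Processes and Fields.* Wiley, Hoboken.

Ball, J. M. and Şengül, Y. (2015) Quasistatic nonlinear viscoelasticity and gradient flows. J. Dynam. Differential Equations 27: 405–442.

Berry, M. V. and Dennis, M. R. (2000) Phase singularities in isotropic random waves. Proc. R. Soc. Lond. A 456: 2059–2079.

Bienenstock, E. L., Cooper, L. N and Munro, P. W. (1982) Theory for the development of neuron selectivity: orientation specificity and binocular interaction in visual cortex. J. Neurosci. 2: 32–48. Report version: AD-A099982, Brown University, 1981.

Bonhoeffer, T. and Grinvald, A. (1991) Iso-orientation domains in cat visual cortex are arranged in pinwheel-like patterns. Nature 353: 429–431.

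Carbery, A., Christ, M. and Wright, J. (1999) Multidimensional van der Corput and sublevel set estimates. J. Amer. Math. Soc. 12: 981–1015.

Castellani, G. C., Intrator, N., Shouval, H. and Cooper, L. N (1999) Solutions of the BCM learning rule in a network of lateral interacting nonlinear neurons. Network 10: 111–121.

Cooper, L. N and Scofield, C. L. (1988) Mean-field theory of a neural network. Proc. Natl. Acad. Sci. USA 85: 1973–1977.

Friesecke, G. and McLeod, J. B. (1996) Dynamics as a mechanism preventing the formation of finer and finer microstructure. Arch. Rational Mech. Anal. 133: 199–247.

Hairer, M., Lê, K. and Rosati, T. (2023) The Allen–Cahn equation with generic initial datum. Probab. Theory Related Fields 186: 957–998.

Intrator, N. and Cooper, L. N (1992) Objective function formulation of the BCM theory of visual cortical plasticity: statistical connections, stability conditions. Neural Networks 5: 3–17.

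Kaschube, M., Schnabel, M. and Wolf, F. (2008) Self-organization and the selection of pinwheel density in visual cortical development. New J. Phys. 10: 015009.

Kaschube, M., Schnabel, M., Löwel, S., Coppola, D. M., White, L. E. and Wolf, F. (2010) Universality in the evolution of orientation columns in the visual cortex. Science 330: 1113–1116.

Lee, H. Y., Yahyanejad, M. and Kardar, M. (2003) Symmetry considerations and development of pinwheels in visual maps. Proc. Natl. Acad. Sci. USA 100: 16036–16040.

Łojasiewicz, S. (1984) Sur les trajectoires du gradient d'une fonction analytique. Seminari di Geometria 1982–1983, Bologna: 115–117.

Maldonado, P. E., Gödecke, I., Gray, C. M. and Bonhoeffer, T. (1997) Orientation selectivity in pinwheel centers in cat striate cortex. Science 276: 1551–1555.

Ohki, K., Chung, S., Kara, P., Hübener, M., Bonhoeffer, T. and Reid, R. C. (2006) Highly ordered arrangement of single neurons in orientation pinwheels. Nature 442: 925–928.

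Park, S. and Pego, R. L. (2023) Convergence and non-convergence in a nonlocal gradient flow. arXiv:2308.04281.

*Robustness of pinwheel stabilization by long-range interactions.* Preprint, arXiv:2612.45576.

Stevens, J.-L. R., Law, J. S., Antolík, J. and Bednar, J. A. (2013) Mechanisms for stable, robust, and adaptive development of orientation maps in the primary visual cortex. J. Neurosci. 33: 15747–15766.

Swindale, N. V. (1982) A model for the formation of orientation columns. Proc. R. Soc. Lond. B 215: 211–230.

Wolf, F. (2005) Symmetry, multistability, and long-range interactions in brain development. Phys. Rev. Lett. 95: 208701.

Wolf, F. and Geisel, T. (1998) Spontaneous pinwheel annihilation during visual development. Nature 395: 73–78.
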